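# On Principal Varying Coefficient Models with Singular Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The principal varying coefficient model (PVCM; Jiang et al., 2013) expresses $p$ coefficient functions through $d$ principal functions. It was proposed to reduce variance, under the condition that $W(u)=E(XX^\top|U=u)$ is nonsingular for every $u$. We show that it also recovers the coefficients when this condition fails. Suppose that $E(XX^\top)$ is nonsingular and that $W(u)$ has rank above $d$, with a null space that may depend on $u$ in any measurable way. Then a generic PVCM is identified among models whose principal functions have $d$ continuous derivatives. An explicit rank condition is necessary and sufficient for its identification without smoothness.

For fixed $p$, bounded covariates, Gaussian errors and well-conditioned reduced covariates, we find the exact local minimax rate around a generic model for every such design. With a scalar index and smoothness $s>k$, the rate is $n^{-(s-k)/(2s+1)}$, where the integer $k\in\{0,\dots,d\}$ is computed from the design. If $s\le k$, no estimator is uniformly consistent. With a multivariate index, singularity does not change the rate. The loadings are root-$n$ estimable if and only if the rank condition holds. For $s>d$, an estimator that does not know the design attains the rate for the coefficient functions up to a logarithmic factor. A sharp regression discontinuity design has $k=d$.

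KEY WORDS: extrapolation; identification; minimax rate; principal function; regression discontinuity; singular design; varying coefficient model.

## 1. INTRODUCTION

Consider a response $Y$, a covariate vector $X\in\mathbb R^p$ and an index $U\in\mathcal D=[0,1]^q$. The varying coefficient model (VCM; Hastie and Tibshirani, 1993) is $Y=X^\top\beta(U)+\varepsilon$. Its theory rests on the nonsingularity of $W(u)=E(XX^\top|U=u)$; see Fan and Zhang (1999). Jiang et al. (2013) noticed that coefficient functions are often nearly linearly dependent, and proposed the PVCM
$$\beta(u)=\theta+B\gamma(u),\qquad B\in\mathbb R^{p\times d},\quad 1\le d<p. \tag{1.1}$$
Low-rank coefficient functions have also been studied by Klopp and Pensky (2013) and He et al. (2018). In this literature the structure improves an estimator that would be available without it.

Nonsingularity at every $u$ is a strong requirement. It fails if some covariates are active only on part of the range of the index, or if a treatment is assigned according to the index. It also fails if $X$ contains an intercept and a function of $U$. For example, in the housing analysis of Jiang et al. (2013) one variable is both a covariate and the source of the index, so adding an intercept makes every $W(u)$ singular. Since (1.1) shares information across index values, it is natural to ask how much local variation it needs.

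To see what can happen, let $Y=Z^\top\beta_1(U)+\varepsilon$ for $U<c$ and $Y=Z^\top\beta_2(U)+\varepsilon$ for $U\ge c$. This is a sharp regression discontinuity design, and a VCM says nothing about $\beta_1$ to the right of $c$. Now suppose that $\beta_j=\theta_j+b_j\gamma$ with one principal function. The data on each side determine $\gamma$ there up to location and scale. Matching its value and slope at $c$ puts both sides on a common scale, and so determines $\beta_1$ and $\beta_2$ everywhere. The accuracy should then be that of an estimated first derivative.

We show that this mechanism accounts for all designs with $\operatorname{rank}W(u)>d$ and nonsingular $E(XX^\top)$. For generic parameters, the index space splits into finitely many regimes. Within a regime, linear algebra determines the principal functions up to an affine map. Any remaining freedom must be removed by matching derivatives where regimes meet. Under the regularity conditions in the Appendix, the number $k$ of derivatives needed determines the minimax rate. Hence only finitely many rates are possible for the coefficient functions, however irregular the design is.

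The closest earlier results concern matrices with missing entries. Pimentel-Alarcón et al. (2015) characterized when a generic subspace is determined by its projections on given sets of $d+1$ coordinates. Singer and Cucuringu (2010) connected matrix completion with rigidity theory. Bai and Ng (2021) and Lei and Ross (2023) estimated counterfactuals in factor models under overlap conditions on the observed entries. For finitely many subspaces, the dimension formula behind our rank condition goes back to Lovász (1977); see also Raz and Wigderson (2019). We give a direct proof for measurable families. These works do not treat identification through smoothness, or the rates that result.

Extrapolation away from a cutoff has been based on conditional independence (Angrist and Rokkanen, 2015), on local derivatives (Dong and Lewbel, 2015), and on parallel curves with several cutoffs (Cattaneo et al., 2021). Here it follows from (1.1). To our knowledge, the classification of rates is new.

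Section 2 studies identification, and Section 3 gives the minimax rates. Section 4 presents an estimator that does not use the design distribution. Section 5 works out examples, and Section 6 concludes. Conditions and proofs are in the Appendix.

## 2. THE DESIGN AND MODEL IDENTIFICATION

Let $(Y_i,X_i,U_i)$, $i=1,\dots,n$, be independent observations from (1.1), with $p$ and $d$ fixed and known. Write $\beta=\alpha\tilde\gamma$, where $\alpha=(\theta,B)$ contains the *loadings* and $\tilde\gamma=(1,\gamma^\top)^\top$. The *design* is the law of $(X,U)$. Denote the column space of a matrix by $\mathcal S(\cdot)$ and its Frobenius norm by $|\cdot|$.

For $A\subset\mathcal D$, let $r(A)$ be the rank of $\int_AW(u)\,du$. Define the *defect* of the design by
$$\nu=(p-d)-\min\sum_j\{r(A_j)-d\}, \tag{2.1}$$
where the minimum is over finite partitions of $\mathcal D$ into sets of positive measure. The trivial partition shows that $\nu\ge0$. Thus $\nu=0$ is the *rank condition*
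$$\sum_j\{r(A_j)-d\}\ge p-d\quad\text{for every partition.} \tag{2.2}$$

Fix a minimizing partition $A_1,\dots,A_m$ and call its sets *regimes*. Each term in (2.1) is positive when $\operatorname{rank}W(u)>d$, so $m\le p-d$. Put $W_j=\int_{A_j}W(u)\,du$, and let $\bar A_j$ be the support of Lebesgue measure restricted to $A_j$. Fix a countable set $\mathcal C\subset\mathcal D$ that contains a dense subset of each $\bar A_i\cap\bar A_j$, $i\ne j$. Let $d^*=d$ if $q=1$, and $d^*=0$ if $q\ge2$.

Coincidences between the parameter and the design must be excluded, such as $\gamma'(c)=0$ in the example of Section 1. We use the device customary in rigidity theory. Call $\beta_0=\theta_0+B_0\gamma_0$ *generic* if $\gamma_0$ is real analytic near $\mathcal D$ and the following holds for almost every sequence $u_1,u_2,\dots$ of independent draws of $U$. The entries of
$$B_0,\qquad\gamma_0(u_l)\ \ (l\ge1),\qquad\gamma_0^{(t)}(c)\ \ (c\in\mathcal C,\ 0\le t\le d^*)$$
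are algebraically independent over the field $\mathbb F$ generated by the entries of all $W(u_l)$ and $W_j$.

The field $\mathbb F$ is countable. By Fubini's theorem, $\beta_0$ is therefore generic with probability one if, for example, $B_0$ has a density and the components of $\gamma_0$ are drawn independently from the Gaussian process with covariance $\exp(-|u-v|^2)$. No condition is placed on $\theta_0$.

We say that $\beta_0$ is *identified* in a class if every $\beta$ in the class with $X^\top\beta(U)=X^\top\beta_0(U)$ almost surely equals $\beta_0$ almost everywhere. The competing $\beta$ need not be generic or close to $\beta_0$.

**Theorem 1.** *Assume (C.1) and (C.2) in the Appendix, and let $\beta_0$ be generic.*

*(1) $\beta_0$ is identified among all models (1.1) with measurable $\gamma$ if and only if $\nu=0$.*

*(2) Whatever the value of $\nu$, $\beta_0$ is identified among all models (1.1) with $\gamma\in C^{d^*}(\mathcal D)$. In particular, continuity suffices when $q\ge2$.*

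Neither part of (C.2) can be dropped. Nonsingularity of $E(XX^\top)$ is needed already to identify $\theta_0$. To see that local rank $d$ is not enough, let $q=1$ and $X=(Z^\top,UZ_1)^\top$, where $Z\in\mathbb R^d$ is independent of $U$ and $E(ZZ^\top)=I$. The null space of $W(u)$ is spanned by $v(u)=e_{d+1}-ue_1$. Let $b\ne0$ be orthogonal to $\mathcal S(B_0)$. For an open set of $B_0$, the function $b^\top v$ has no zero on $[0,1]$. Then $\beta_0+v/(b^\top v)$ is another analytic PVCM with the same regression function.

To count the derivatives that are actually needed, consider the following linear system in $T\in\mathbb R^{p\times(d+1)}$ and $M_1,\dots,M_m\in\mathbb R^{d\times(d+1)}$:
$$\begin{gathered}B_0^\top T=0,\qquad W_j(T-B_0M_j)=0\quad(1\le j\le m),\\ (M_i-M_j)\tilde\gamma_0^{(t)}(c)=0\quad(c\in\bar A_i\cap\bar A_j,\ 0\le t\le l).\end{gathered}\tag{2.3}$$
The first equation removes mere reparametrizations. The second says that, on $A_j$, adding $T$ to the loadings has the same effect as adding $M_j\tilde\gamma_0$ to the principal functions. The third says that these additions agree to order $l$ where regimes meet.

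**Proposition 1.** *Under the assumptions of Theorem 1, system (2.3) with $l=d^*$ has only the zero solution. The smallest $l\ge0$ with this property is the same for all generic $\beta_0$, and it is zero if $\nu=0$.*

We denote this smallest value by $k$ and call it the *order* of the design. Thus $0\le k\le d$ for a scalar index, and $k=0$ for a multivariate index. When regimes meet at finitely many points, $k$ can be found by substituting random numbers for $B_0$ and $\gamma_0^{(t)}(c)$ and computing ranks.

## 3. MINIMAX ESTIMATION OF PVCM

For $s>0$, put $\ell=\lceil s\rceil-1$. Let $\|\cdot\|_s$ be the Hölder norm, which bounds the derivatives up to order $\ell$ and the Hölder constants, with exponent $s-\ell$, of those of order $\ell$. Define
$$\Theta(\delta)=\{(\alpha,\gamma):\ |\alpha-\alpha_0|\le\delta,\ \ B_0^\top(\alpha-\alpha_0)=0,\ \ \|\gamma-\gamma_0\|_s\le\delta\}.$$
The linear constraint selects one representation of each nearby model. Only the center of $\Theta(\delta)$ is required to be generic. The local minimax risks are given by
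$$R_n^2(\beta)=\inf_{\hat\beta}\sup_{\Theta(\delta)}E\int_{\mathcal D}|\hat\beta-\beta|^2du,\qquad R_n^2(\alpha)=\inf_{\hat\alpha}\sup_{\Theta(\delta)}E|\hat\alpha-\alpha|^2.$$
The first loss covers all $p$ coefficients at all index values, including the directions in which $X$ does not vary.

**Theorem 2.** *Assume (C.1)–(C.3). Let $\beta_0$ be generic, and fix a sufficiently small $\delta>0$.*

*(1) If $s>k$, then*
$$R_n(\beta)\asymp n^{-(s-k)/(2s+q)}.$$
*If $s\le k$, then $R_n(\beta)$ and $R_n(\alpha)$ are bounded away from zero.*

*(2) If $\nu=0$, then $R_n(\alpha)\asymp n^{-1/2}$. If $\nu>0$, then $n^{1/2}R_n(\alpha)\to\infty$.*

*(3) If $\nu>0$ and $s>k$, then, for every $q$,*
$$R_n(\alpha)=O\{n^{-(s-k)/(2s+1)}\}.$$
*This order is exact if $k\ge1$. It is also exact if the set of points within distance $h$ of two different sets $\bar A_j$ has measure $O(h)$.*

*The upper bounds in (2) and (3) also hold for estimating $\int\phi^\top\beta\,du$, for any given bounded $\phi$.*

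Three consequences deserve mention. First, (2.2) is the exact condition for root-$n$ estimation of the loadings, which Jiang et al. (2013) studied for nonsingular $W(u)$. Second, when $q\ge2$, the coefficient functions have the same rate as if the loadings were known, for every design covered by the theorem. Third, the bound in (3) is free of the curse of dimensionality, because information is averaged along the boundaries between regimes. A similar averaging is known for effects on the boundary itself (Narita and Yata, 2021).

The upper bounds come from estimating equations in which $\gamma$ is not estimated. Define
$$H_B(u)=\{B^\top W(u)B\}^{-1}B^\top,\qquad a_B=H_BW,\qquad Q_B=W-WBa_B.$$
For a trial value $\alpha'=(\theta',B')$, put $\xi_i=X_i(Y_i-X_i^\top\theta')/f(U_i)$, where $f$ is the density of $U$. Let
$$\begin{aligned}\hat\psi_0(\alpha')&=n^{-1}\sum_i\{I-W(U_i)B'H_{B'}(U_i)\}\,\xi_i\,\tilde\gamma_0(U_i)^\top,\\ \hat\psi_e(\alpha')&=n^{-1}\sum_iw_e(U_i)H_{B'}(U_i)\,\xi_i,\qquad e=1,\dots,N.\end{aligned}\tag{3.1}$$
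The weights $w_e$, constructed in the Appendix, compare derivatives in neighboring regimes at a bandwidth $h$. The estimator $\hat\alpha$ minimizes
$$h^{-k}|\hat\psi_0(\alpha')|+\sum_{e=1}^N|\hat\psi_e(\alpha')| \tag{3.2}$$
over the loadings allowed in $\Theta(\delta)$. When $\nu=0$, only $\hat\psi_0$ is used.

## 4. ESTIMATION WITHOUT KNOWLEDGE OF THE DESIGN

Criterion (3.2) uses the design and the center of the neighborhood. Both can be dispensed with, at the cost of a logarithmic factor in the rate for $\beta$.

Divide $\mathcal D$ into cubic *cells* of side $h$, with $1/h$ an integer. For a cell $J$, let $\Pi_J$ be the orthogonal projection of $\mathbb R^n$ on the space of vectors $(X_i^\top\pi(U_i)1\{U_i\in J\})_{i\le n}$. Here $\pi$ ranges over $\mathbb R^p$-valued polynomials of degree at most $\ell$. Let $\hat\beta$ minimize
$$\max_J\big|\Pi_J\big(Y_i-X_i^\top\beta(U_i)\big)_{i\le n}\big| \tag{4.1}$$
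over all $\beta=\alpha\tilde\gamma$ with $|\alpha|\le\rho$ and $\|\gamma\|_s\le\rho$.

**Theorem 3.** *Assume (C.1)–(C.3). Let the true $\beta_0$ be generic, with $|\alpha_0|\le\rho$ and $\|\gamma_0\|_s\le\rho$. Suppose that $s>d^*$ or $\nu=0$. If $h\asymp(\log n/n)^{1/(2s+q)}$, then*
$$\sup_{u\in\mathcal D}|\hat\beta(u)-\beta_0(u)|=O_p\{(\log n/n)^{(s-k)/(2s+q)}\}.$$

The estimator requires no knowledge of the regimes, the defect or the order, and the same bandwidth serves all designs.

## 5. EXAMPLES

*The index as a covariate.* Let $q=1$ and $X=(1,U,Z^\top)^\top$. Suppose that $Z$ is independent of $U$, has at least $d$ components, and has nonsingular covariance. Every $W(u)$ is singular. However, $r(A)=p$ for every set $A$ of positive measure, so $\nu=0$.

*Covariates active in different periods.* Let $p=6$ and $d=2$. Suppose that on four intervals $W(u)$ has rank three and is supported on the coordinates $\{1,2,3\}$, $\{1,4,5\}$, $\{2,4,6\}$ and $\{3,5,6\}$ respectively. A set meeting $1,2,3$ or $4$ of the intervals in positive measure has $r(A)-d=1,3,4$ or $4$. Hence (2.2) holds, although no two periods share $d$ covariates.

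*Deterministic treatment assignment.* Suppose that treatment $D(U)\in\{1,\dots,m\}$ is received, where $m\ge2$ and each value has positive probability. The mean response under treatment $j$ is $Z^\top\beta_j(U)$. Let $Z$ have dimension $r>d$, with $E(ZZ^\top|U)$ uniformly positive definite. Then $X=e_{D(U)}\otimes Z$, and (1.1) says that $\beta_1,\dots,\beta_m$ share $d$ principal functions.

A set on which $t$ treatments occur has $r(A)-d=tr-d\ge t(r-d)$. We may therefore take $A_j=\{D=j\}$, and $\nu=(m-1)d$. Condition (C.3) holds for generic $\beta_0$.

For $q\ge2$, Theorem 2 shows that all conditional treatment effects can be estimated at the usual rate $n^{-s/(2s+q)}$, although there is no overlap. Average effects over the whole population can be estimated at the rate $n^{-s/(2s+1)}$.

For $q=1$, let $D$ be a step function. Form the multigraph whose vertices are the treatments, with one edge for each cutoff joining the treatments on its two sides. Its *strength* is
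$$\lambda=\min\frac{\text{number of edges between different groups}}{\text{number of groups}-1},$$
where the minimum is over divisions of the treatments into at least two groups.

**Corollary 1.** *Under (C.1), this design has order $k=\lceil(d+1)/\lambda\rceil-1$.*

With two treatments, $\lambda$ is the number of cutoffs. A single cutoff gives $k=d$. The coefficient functions can then be estimated over the whole range if $s>d$, and the exact local rate is $n^{-(s-d)/(2s+1)}$. With $d+1$ cutoffs, the usual rate is restored. For one principal function and $s=2$, a second cutoff improves the rate from $n^{-1/5}$ to $n^{-2/5}$.

## 6. CONCLUSION

A VCM needs $p$ directions of covariate variation at each index value. A generic smooth PVCM needs only $d+1$, together with the rank condition of ordinary linear regression. Under (C.1)–(C.3), the defect $\nu$ decides whether the loadings are root-$n$ estimable, and the order $k$ gives the exact rate for the coefficient functions.

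The results take (1.1) as exact and $d$ as known, and the rates are local to generic parameters. We have not studied the computation of (3.2) or (4.1). For the loadings, the exact rate remains open when $\nu>0$, $k=0$ and the boundaries are rougher than in Theorem 2(3).

## APPENDIX: TECHNICAL DETAILS

We use the following conditions.

(C.1) (*Sampling*). $U$ has a density $f$ that is bounded away from zero and infinity on $\mathcal D$. The vector $X$ is bounded. The error $\varepsilon$ is $N(0,\sigma^2)$, with $\sigma>0$, and is independent of $(X,U)$.

(C.2) (*Ranks*). $E(XX^\top)$ is nonsingular, and $\operatorname{rank}W(u)\ge d+1$ for almost every $u$.

(C.3) (*Reduced Covariates*). The smallest eigenvalue of $B_0^\top W(u)B_0$ is bounded away from zero almost everywhere.

Condition (C.3) is the usual VCM condition for the $d$ covariates $B_0^\top X$. No continuity of $W$ or $f$ is assumed.

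Write $S_0=\mathcal S(B_0)$, $V(u)=\mathcal S\{W(u)\}$, $V_A=\mathcal S(\int_AW)$ and $V_j=V_{A_j}$. Thus $V_A$ is the smallest subspace containing $V(u)$ for almost every $u\in A$. Whenever $B^\top W(u)B$ is invertible, $a_B(u)B=I$, and $Q_B(u)$ is positive semidefinite with column space $V(u)\cap\mathcal S(B)^\perp$. Moreover,
$$v\in\mathcal S(B)+V(u)^\perp\quad\Longrightarrow\quad v-Ba_B(u)v\in V(u)^\perp. \tag{A.1}$$
We omit the subscript when $B=B_0$. The letter $C$ denotes constants that do not depend on $n$ or $h$.

By genericity, $B_0^\top W(u)B_0$ is invertible almost everywhere. Also, the components of $\tilde\gamma_0$ are linearly independent and, being analytic, remain so on every set of positive measure.

Put $L(u)=V(u)\cap S_0^\perp$, which is nonzero by (C.2). Let $L_A$ be the smallest subspace containing $L(u)$ for almost every $u\in A$, and let $L=L_{\mathcal D}$. For fixed $A$ and almost every sequence $(u_l)$, the spaces $L(u_l)$ with $u_l\in A$ span $L_A$, even after finitely many are deleted. Sequences below are always chosen outside the relevant null sets.

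**Lemma 1.** *We have $L=\bigoplus_j(V_j\cap S_0^\perp)$ and $\dim L=p-d-\nu$. Hence $L^\perp=\bigcap_j(S_0+V_j^\perp)$, and for $v\in L^\perp$ the function $a(u)v$ is almost everywhere constant on each regime.*

*Proof.* Fix $A$ of positive measure and keep only the $u_l$ in $A$. Take any finite relation $\sum_lx_l=0$ with $x_l\in L(u_l)$. Writing $x_l=W(u_l)y_l$, we obtain a solution, at $B=B_0$, of
$$B^\top W(u_l)y_l=0\ \text{ for each }l,\qquad\sum_lW(u_l)y_l=0.$$
The minors of this system are polynomials in $B$ over $\mathbb F$. By genericity its rank is maximal at $B_0$, and is therefore constant near $B_0$. So the solution extends differentiably along $B_0+\tau\Delta$, for any $\Delta$. Differentiating at $\tau=0$ gives vectors $\dot x_l\in V(u_l)$ with
$$\sum_l\dot x_l=0,\qquad B_0^\top\dot x_l=-\Delta^\top x_l.$$
For $v\in L_A^\perp$, (A.1) yields
$$0=\sum_lv^\top\dot x_l=-\sum_l\{a(u_l)v\}^\top\Delta^\top x_l.$$
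Let $\varphi(u)$ be any coordinate of $a(u)v$. Since $\Delta$ is arbitrary, $\sum_l\varphi(u_l)x_l=0$.

This holds for every relation. Hence there is a well-defined linear operator on $L_A$ that multiplies each $L(u_l)$ by $\varphi(u_l)$. As $L(u_l)\ne0$, every $\varphi(u_l)$ is an eigenvalue. It follows that $\varphi$ takes at most $p$ values on $A$, apart from a null set. For its level sets $A'$ of positive measure, the spaces $L_{A'}$ lie in distinct eigenspaces. Thus $L_A=\bigoplus_{A'}L_{A'}$.

If some $\varphi$ is nonconstant, this splits $A$ properly. Otherwise, (A.1) shows that every $v\in L_A^\perp$ lies in $S_0+V_A^\perp$. In that case $L_A=V_A\cap S_0^\perp$, which has dimension $r(A)-d$.

Start from $\mathcal D$ and split for as long as possible. The process stops, because the sums are direct and their terms are nonzero. It ends with a partition for which $\dim L=\sum\{r(A)-d\}\ge p-d-\nu$. On the other hand, $L\subset\sum_j(V_j\cap S_0^\perp)$, and the dimensions of these summands add up to $p-d-\nu$. The assertions follow. □

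**Lemma 2.** *Let $T\in\mathbb R^{p\times(d+1)}$ and $(\theta',B')=\alpha_0+T$. The columns of $T$ lie in $L^\perp$ if either of the following holds almost everywhere:*

*(i) $W(u)\{\beta_0(u)-\theta'\}\in\mathcal S\{W(u)B'\}$;*

*(ii) $Q(u)T\tilde\gamma_0(u)=0$.*

*Proof.* Choose the sequence so that the assumed relation holds at every $u_l$. With $z\in\mathbb R^d$ in place of $\gamma_0(u_l)$, the relation is a system of affine equations in $z$ over the field $\mathbb F(B_0,T)$. Call $l$ exceptional if some $z$ violates this system.

Take any $e$ exceptional indices. Each corresponding $\gamma_0(u_l)$ satisfies a nontrivial affine equation, so their $ed$ entries have transcendence degree at most $e(d-1)$ over $\mathbb F(B_0,T)$. They are algebraically independent over $\mathbb F(B_0)$, so that degree is at least $ed-p(d+1)$. Hence $e\le p(d+1)$, and the spaces $L(u_l)$ with nonexceptional $l$ span $L$.

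Let $l$ be nonexceptional. In case (ii), $Q(u_l)T=0$. In case (i), $\mathcal S\{W(u_l)B'\}$ contains both $W(u_l)(\theta_0-\theta')$ and the $d$-dimensional space $\mathcal S\{W(u_l)B_0\}$, so it equals the latter. In both cases the columns of $T$ lie in $S_0+V(u_l)^\perp=L(u_l)^\perp$. □

**Lemma 3.** *Suppose matrices $N_1,\dots,N_m$ satisfy $(N_i-N_j)\tilde\gamma_0^{(t)}(c)=0$ for all $c\in\bar A_i\cap\bar A_j$ and $t\le d^*$. Then they are all equal.*

*Proof.* The closed sets $\bar A_j$ cover $\mathcal D$. For $q=1$, join $i$ and $j$ if $\bar A_i\cap\bar A_j\ne\emptyset$. This graph is connected because $[0,1]$ is. At a point $c\in\mathcal C$, the vectors $\tilde\gamma_0(c),\dots,\tilde\gamma_0^{(d)}(c)$ form a basis by genericity. So $N_i=N_j$ along every edge.

For $q\ge2$, join $i$ and $j$ if the intersection is infinite. This graph is connected because a cube with finitely many points removed is connected. The values of $\tilde\gamma_0$ at $d+1$ distinct points of $\mathcal C\cap\bar A_i\cap\bar A_j$ form a basis, and again $N_i=N_j$. □

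**Proof of Proposition 1.** For $l=d^*$, Lemma 3 shows that all $M_j$ in (2.3) equal some $M$. Since $\sum_jW_j$ is nonsingular, $T=B_0M$. Then $B_0^\top T=0$ gives $M=0$ and $T=0$.

By continuity, (2.3) is unchanged if $c$ is restricted to $\mathcal C$. It has only the zero solution if and only if some minor of full column size is nonzero. By genericity, this happens if and only if that minor is a nonzero polynomial in the entries of $B_0$ and $\gamma_0^{(t)}(c)$. This property does not depend on $\beta_0$.

Finally, the columns of any solution $T$ lie in $L^\perp\cap S_0^\perp$, which has dimension $\nu$ by Lemma 1. Also, $T=0$ forces every $M_j=0$, because $W_jB_0$ is injective. So $k=0$ if $\nu=0$. □

**Proof of Theorem 1.** If $\nu>0$, take a nonzero $v\in L^\perp\cap S_0^\perp$. By (A.1), the model $\theta_0+v+B_0\{\gamma_0(u)-a(u)v\}$ has the same regression function as $\beta_0$, and it differs from $\beta_0$.

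Now let $\beta=(\alpha_0+T)\tilde\gamma$ satisfy $W(\beta-\beta_0)=0$ almost everywhere. By Lemma 2(i), the columns of $T$ lie in $L^\perp$. It suffices to show that they lie in $S_0$. Indeed, $\beta-\beta_0$ then takes values in $S_0$, on which $W(u)$ is injective. If $\nu=0$, then $L^\perp=S_0$, and (1) follows.

For (2), Lemma 1 gives matrices $M_j$ with $W_j(T-B_0M_j)=0$. Therefore $\gamma_0=\gamma+M_j\tilde\gamma$ almost everywhere on $A_j$. Write this as $\tilde\gamma_0=G_j\tilde\gamma$ with $G_j$ square. The components of $\tilde\gamma_0$ are linearly independent on $A_j$, so $G_j$ is invertible.

By continuity, $\tilde\gamma=G_j^{-1}\tilde\gamma_0$ on $\bar A_j$. When $q=1$, the derivatives of the two sides up to order $d$ also agree on $\bar A_j$, because this set has no isolated points. Lemma 3, applied to the $G_j^{-1}$, shows that all $M_j$ equal some $M$. Hence $T=B_0M$. □

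For a cell $J$ of side $h$, put $|b|_J^2=h^{-q}\int_J|b(u)|^2du$. The next lemma constructs the weights in (3.1).

**Lemma 4.** *Let $i\ne j$ and $c\in\bar A_i\cap\bar A_j$. Let $O$ be the intersection of $\mathcal D$ with a cube centered at $c$, and let $t\le\ell$, with $t=0$ if $q\ge2$. For all small $h$ there is a function $w$ such that, for all functions $b$ and $g$,*
$$\int w^2\le Ch^{-2t-1},\qquad\int|w||b|\le Ch^{-t}\max_J|b|_J,\qquad\Big|\int wg\Big|\le Ch^{s-t}\|g\|_s. \tag{A.2}$$
*Moreover, if $M(u)=M_{j'}$ on $A_{j'}$ for each $j'$, and $\omega=\sup_{x\in O}|\gamma^{(t)}(x)-\gamma_0^{(t)}(c)|$, then*
$$\Big|\int wM\tilde\gamma-(M_i-M_j)\tilde\gamma_0^{(t)}(c)\Big|\le\big(2m\omega+Ch^{s-t}\|\tilde\gamma\|_s\big)\max_{j'}|M_{j'}|. \tag{A.3}$$

*Proof.* Label each cell by a regime that occupies the largest part of it, hence a fraction at least $1/m$.

For polynomials $\pi$ of degree at most $\ell$ with unit $L^2$ norm on the unit cube, the measure of $\{|\pi|\le\epsilon\}$ tends to zero uniformly as $\epsilon\to0$, by compactness. So $\int_E\pi^2\ge1/C$ whenever $E$ has measure at least $1/m$. By the Riesz representation and rescaling, for each cell $J$ and each $x$ in its closure there is a function $\kappa_{J,x}$ with the following properties. It is supported on the part of $J$ in the labeling regime, it is bounded by $Ch^{-q-t}$, and $\int\kappa_{J,x}\pi=\pi^{(t)}(x)$ for all $\pi$ of degree at most $\ell$. Taylor's formula gives
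$$\Big|\int\kappa_{J,x}\,g-g^{(t)}(x)\Big|\le Ch^{s-t}\|g\|_s. \tag{A.4}$$

As $h\to0$, the union of the cells labeled $i$ converges in measure to $A_i$, and likewise for $j$. Thus $O$ contains at least $h^{-q}/C$ cells with each of these two labels. Choose one of each, independently and uniformly. Join them by the path of adjacent cells that changes the coordinates in order, as in the usual canonical path argument. At most $qh^{-q-1}$ pairs of endpoints give a path through a specified cell. So each cell is visited with probability at most $Ch^{q-1}$.

The labels along the path form a walk from $i$ to $j$. Erasing its loops leaves a chain from $i$ to $j$ with fewer than $m$ changes of label. Each change occurs between two adjacent cells $J,J'$ of the path; let $x$ be a point on their common face. Sum $\kappa_{J,x}-\kappa_{J',x}$ over these changes, and let $w$ be the expectation of the sum.

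Each sum involves at most $2m$ cells. This gives the second bound in (A.2), and in particular $\int|w|\le Ch^{-t}$. The bound on visits gives $|w|\le Ch^{-1-t}$, and the first bound follows. The third bound follows from (A.4). So does (A.3), because the differences of the $M_{j'}$ along the chain sum to $M_i-M_j$. □

Define the population functionals
$$\psi_0(B,b)=\int Q_B\,b\,\tilde\gamma_0^\top\,du,\qquad\psi_e(B,b)=\int w_e\,a_B\,b\,du.$$

**Lemma 5.** *Assume (C.3), let $s>k$, and fix $C_1$. There are $\delta_0>0$, an integer $N$ and, for all small $h$, weights $w_1,\dots,w_N$ satisfying (A.2) with $t=k$, for which the following holds. Suppose that*
$$|B-B_0|\le\delta_0,\qquad\|\gamma-\gamma_0\|_{C^k}\le\delta_0,\qquad\|\gamma\|_s\le C_1,\qquad B_0^\top T=0.$$
*Then, for every $g$, the function $b=T\tilde\gamma+Bg$ satisfies*
$$|T|\le C\Big\{h^{-k}|\psi_0(B,b)|+\sum_{e=1}^N|\psi_e(B,b)|+h^{s-k}\|g\|_s\Big\}. \tag{A.5}$$
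*If $\nu=0$, then $|T|\le C|\psi_0(B,b)|$.*

*Proof. Step 1.* Let $P_B$ be the orthogonal projection on $\sum_j\{V_j\cap\mathcal S(B)^\perp\}$. Near $B_0$, each summand varies continuously and has dimension $r(A_j)-d$. The sum is direct at $B_0$ by Lemma 1, hence also nearby. So $P_B$ is continuous at $B_0$.

Since $Q_BB=0$,
$$\psi_0(B,b)=\mathcal J_{B,\gamma}(T):=\int Q_BT\tilde\gamma\tilde\gamma_0^\top\,du.$$
Also $Q_B=Q_BP_B$ almost everywhere, so $\mathcal J_{B,\gamma}(T)=\mathcal J_{B,\gamma}(P_BT)$.

For any matrix $T'$, the inner product of $T'$ with $\mathcal J_{B_0,\gamma_0}(T')$ is $\int|Q^{1/2}T'\tilde\gamma_0|^2$. By Lemma 2(ii), it vanishes only if $P_{B_0}T'=0$. Hence $|P_{B_0}T'|\le C|\mathcal J_{B_0,\gamma_0}(T')|$. By (C.3), $\mathcal J_{B,\gamma}$ tends to $\mathcal J_{B_0,\gamma_0}$ as $\delta_0\to0$. Taking $T'=P_BT$ and $\delta_0$ small, we obtain
$$|P_BT|\le C|\psi_0(B,b)|. \tag{A.6}$$
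If $\nu=0$, then $P_{B_0}T=T$, and the last assertion follows.

*Step 2.* Finitely many of the equations in (2.3) with $l=k$ already force the zero solution. Index the retained matching equations by $e=(i,j,c,t)$. For all $M_1,\dots,M_m$ and all $T$ with $B_0^\top T=0$,
$$|T|+\max_j|M_j|\le C_2\Big\{\sum_j|W_j(T-BM_j)|+\sum_e|(M_i-M_j)\tilde\gamma_0^{(t)}(c)|\Big\}. \tag{A.7}$$
This holds at $B=B_0$ by injectivity, and for nearby $B$ after enlarging $C_2$. For each $e$, take $w_e$ from Lemma 4.

The columns of $T^*=T-P_BT$ lie in $\bigcap_j\{\mathcal S(B)+V_j^\perp\}$. Choose $M_j$ with $W_j(T^*-BM_j)=0$. Then $|W_j(T-BM_j)|\le C|P_BT|$, and $a_B(u)T^*=M_j$ almost everywhere on $A_j$. Since $a_B$ is bounded,
$$\Big|\psi_e(B,b)-\int w_e(M\tilde\gamma+g)\Big|\le Ch^{-k}|P_BT|.$$
By (A.2) and (A.3),
$$|(M_i-M_j)\tilde\gamma_0^{(t)}(c)|\le|\psi_e(B,b)|+Ch^{-k}|P_BT|+Ch^{s-k}\|g\|_s+(2m\omega+Ch^{s-k})\max_{j'}|M_{j'}|.$$
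The constant $C_2$ does not depend on the sets $O$. Choose these sets and $\delta_0$ so small that $2mNC_2\omega\le1/4$. For small $h$, the last terms can then be absorbed in the left side of (A.7). Together with (A.6), this proves (A.5). □

**Proof of Theorem 2.** *Upper bounds.* Each entry of (3.1) is an average of terms $w(U_i)G(\alpha';X_i,U_i,Y_i)$. By (C.1) and (C.3), each derivative of $G$ in $\alpha'$ is bounded by $C(1+|Y_i|)$ on the ball $|\alpha'-\alpha_0|\le\delta$. The Sobolev inequality on this ball bounds a squared supremum by integrals of finitely many squared derivatives. Taking expectations, every such average $\hat\psi$ satisfies
$$E\sup_{\alpha'}|\hat\psi(\alpha')-E\hat\psi(\alpha')|^2\le Cn^{-1}\int w^2, \tag{A.8}$$
uniformly over $\Theta(\delta)$.

Let $(\alpha,\gamma)$ be the true value. For $e=0,\dots,N$, we have $E\hat\psi_e(\alpha')=\psi_e(B',\beta-\theta')$, where
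$$\beta-\theta'=(\alpha-\alpha')\tilde\gamma+B'\gamma.$$
At $\alpha'=\alpha$, the population version of (3.2) is $O(h^{s-k})$ by (A.2). Comparing (3.2) at $\hat\alpha$ and at $\alpha$, and using Lemma 5 and (A.8), we get
$$E|\hat\alpha-\alpha|^2\le C\{h^{2(s-k)}+(nh^{2k+1})^{-1}\}.$$
The choice $h\asymp n^{-1/(2s+1)}$ gives the bound in (3). When $\nu=0$, the same argument with $\hat\psi_0$ alone gives $C/n$.

For a bounded function $w$, estimate $\int w\gamma$ by the second statistic in (3.1), with weight $w$, evaluated at $\hat\alpha$. At a fixed $\alpha'$, that statistic has mean
$$\int w\{\gamma+a_{B'}(\alpha-\alpha')\tilde\gamma\}\,du.$$
Taking for $w$ the components of $\phi$, and using (A.8), proves the assertion about $\int\phi^\top\beta$.

Next let $w$ run through an orthonormal basis of the piecewise polynomials of degree $\ell$ on $K\asymp n^{q/(2s+q)}$ equal cubes. By (A.8) and Bessel's inequality, the resulting series estimator satisfies
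$$E\int|\hat\gamma-\gamma|^2\le C\{K/n+K^{-2s/q}+E|\hat\alpha-\alpha|^2\}.$$
Since $k=0$ for $q\ge2$, the estimator $\hat\theta+\hat B\hat\gamma$ attains the rate in (1).

*Lower bounds.* The Kullback–Leibler divergence between two models is at most $Cn\int|W^{1/2}(\beta-\beta')|^2$. We use the two-point bound: if the divergence stays bounded, the root mean squared risk is at least a constant times the distance between the two parameters (Tsybakov, 2009, Chapter 2).

Perturbing $\theta$ gives $R_n(\alpha)\ge n^{-1/2}/C$. Next fix $\alpha_0$ and perturb one component of $\gamma_0$ by disjoint smooth bumps of width $h\asymp n^{-1/(2s+q)}$ and height a small multiple of $h^s$. Assouad's lemma gives the usual bound $R_n(\beta)\ge n^{-s/(2s+q)}/C$. This settles (1) for $k=0$.

The remaining bounds use one construction. Suppose that $T\ne0$, $B_0^\top T=0$, and $W(T\tilde\gamma_0-B_0g)=0$ almost everywhere. For an approximation $g_h$ of $g$, compare
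$$(\alpha_0+\tau T,\ \gamma_0)\qquad\text{and}\qquad(\alpha_0,\ \gamma_0+\tau g_h). \tag{A.9}$$
Both lie in $\Theta(\delta)$ if $\tau(|T|+\|g_h\|_s)\le\delta$. Their loadings differ by $\tau|T|$. Since $B_0^\top T=0$, their coefficient functions differ in $L^2$ by at least $\tau(\int|T\tilde\gamma_0|^2)^{1/2}\ge\tau/C$. Their divergence is at most
$$Cn\tau^2\int|g-g_h|^2. \tag{A.10}$$

Let $\nu>0$. Take a nonzero $v\in L^\perp\cap S_0^\perp$, and put $T=(v,0)$ and $g(u)=a(u)v$. By Lemma 1, $g$ is constant on each regime. Let $g_h$ be its kernel average over $\mathcal D$, with a smooth nonnegative radial kernel of radius $h$. Then $\|g_h\|_s\le Ch^{-s}$ and $\int|g-g_h|^2\to0$.

Given any $\Lambda$, fix $h$ with $\int|g-g_h|^2\le\Lambda^{-2}$ and take $\tau=\Lambda n^{-1/2}$. This gives $\liminf n^{1/2}R_n(\alpha)\ge\Lambda/C$, which completes (2). Under the boundary condition in (3), $\int|g-g_h|^2=O(h)$. Taking $h=n^{-1/(2s+1)}$ and $\tau$ a small multiple of $h^s$ proves exactness in (3) for $k=0$.

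Finally let $k\ge1$, so that $q=1$. Take a nonzero solution of (2.3) with $l=k-1$. It has $T\ne0$. Put $g=M_j\tilde\gamma_0$ on $A_j$. A point of $\bar A_i\cap\bar A_j$ with $M_i\ne M_j$ is a zero of the nonzero analytic function $(M_i-M_j)\tilde\gamma_0$. So there are finitely many such points.

Between them, the closed sets $\bigcup_{j:M_j=M}\bar A_j$, for distinct $M$, are disjoint and cover the interval. By connectedness only one of them meets it. Thus, after a change on a null set, $g$ has finitely many analytic pieces. By (2.3), neighboring pieces $g_-$ and $g_+$ agree to order $k-1$ at their common endpoint $c$.

In particular $g^{(k-1)}$ is Lipschitz. If $s\le k$, we may take $g_h=g$ and a fixed small $\tau$ in (A.9). The divergence is zero, so both risks are bounded away from zero.

If $s>k$, let $\chi$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Near each $c$, replace $g$ by
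$$g_h(u)=g_-(u)+\chi\{(u-c)/h\}\{g_+(u)-g_-(u)\}.$$
As $g_+-g_-=O(|u-c|^k)$, the derivatives of $g_h$ of order $t\ge k$ are $O(h^{k-t})$. Hence $\|g_h\|_s\le Ch^{k-s}$ and $\int|g-g_h|^2\le Ch^{2k+1}$. Take $h=n^{-1/(2s+1)}$ and $\tau$ a small multiple of $h^{s-k}$. Then (A.10) is bounded, and both risks are at least $n^{-(s-k)/(2s+1)}/C$. □

**Proof of Theorem 3.** The assumptions imply $s>k$. Put $b=\hat\beta-\beta_0$, so that $\|b\|_s\le C$. We first show that
$$\max_J|W^{1/2}b|_J=O_p(h^s). \tag{A.11}$$
The projections $\Pi_J$ have bounded rank. Comparing (4.1) at $\hat\beta$ and $\beta_0$, and using Gaussian tail bounds, gives
$$\max_J|\Pi_J(X_i^\top b(U_i))_{i\le n}|^2=O_p(\log n).$$

Fix a cell $J$ with center $x_J$. Let $z_i$ be the Kronecker product of $X_i1\{U_i\in J\}$ with the vector of monomials of degree at most $\ell$ in $(U_i-x_J)/h$. For $U_i\in J$, Taylor expansion gives $X_i^\top b(U_i)=z_i^\top v_J+O(h^s)$, with $v_J$ bounded. The largest cell count is $O_p(nh^q)$, and $nh^{q+2s}\asymp\log n$. So $\sum_i(z_i^\top v_J)^2=O_p(\log n)$ uniformly in $J$.

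We use the matrix Chernoff bound (Tropp, 2012). Consider independent positive semidefinite $r\times r$ matrices of operator norm at most $R$, whose sum has mean $I$. The bound states that the sum has an eigenvalue below $1/2$ with probability at most $re^{-1/(8R)}$.

Put $G=nE(z_1z_1^\top)$ and $\eta=C\log n$. Apply the bound to the matrices $(G+\eta I)^{-1/2}z_iz_i^\top(G+\eta I)^{-1/2}$, together with $\eta(G+\eta I)^{-1}$ divided into small deterministic pieces. For large $C$, with probability tending to one,
$$G\preceq2\sum_iz_iz_i^\top+\eta I\quad\text{for all cells.}$$
Hence $v_J^\top Gv_J=O_p(\log n)$ uniformly in $J$, which gives (A.11).

The parameter set in (4.1) is compact when $\gamma$ carries the $C^\ell$ norm. By (A.11), the distance from $(\hat\alpha,\hat\gamma)$ to the subset on which $W(\alpha\tilde\gamma-\beta_0)=0$ almost everywhere tends to zero in probability. On that subset, Theorem 1 gives $\alpha\tilde\gamma=\beta_0$, and hence $\mathcal S(B)=S_0$. Thus $\|b\|_{C^\ell}=o_p(1)$, and $B_0^\top\hat B$ is invertible with probability tending to one.

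An affine change of the estimated principal functions then gives $\hat\beta=(\alpha_0+T)\tilde\gamma$ with $B_0^\top T=0$. In this representation,
$$b=T\tilde\gamma+B_0g,\qquad g=\gamma-\gamma_0=(B_0^\top B_0)^{-1}B_0^\top b.$$
So Lemma 5 applies with $B=B_0$. Both $|Qb|$ and $|ab|$ are at most $C|W^{1/2}b|$. By (A.2), (A.5) and (A.11), $|T|=O_p(h^{s-k})$.

By (C.3), $|g|_J\le C(|W^{1/2}b|_J+|T|)$. Taylor expansion and the equivalence of norms on polynomials give $\sup_{u\in J}|g(u)|\le C(|g|_J+h^s)$. Hence $\sup|b|=O_p(h^{s-k})$. □

**Proof of Corollary 1.** In this design, $W_j(T-B_0M_j)=0$ says that the $j$th block of $T$ is the $j$th block of $B_0M_j$. It imposes no restriction on the $M_j$. Subtracting a common matrix from all $M_j$ achieves $B_0^\top T=0$. So (2.3) has only the zero solution if and only if its matching equations force all $M_j$ to be equal.

Equivalently, the matrix with rows $(e_i-e_j)\otimes\tilde\gamma_0^{(t)}(c)$ must have rank $(d+1)(m-1)$. Here $c$ runs over the cutoffs, $i$ and $j$ are the treatments at $c$, and $t\le l\le d$.

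This rank depends only on the span of the $l+1$ vectors at each cutoff. Every $(l+1)$-dimensional subspace on which the first coordinate is not identically zero has a basis of their form. By genericity, the rank is therefore the largest that can be obtained with arbitrary vectors in their place.

That largest rank is $(d+1)(m-1)$ if and only if the multigraph with each edge repeated $l+1$ times contains $d+1$ edge-disjoint spanning trees (Whiteley, 1988). By the theorem of Tutte (1961) and Nash-Williams (1961), such trees exist if and only if every division of the vertices into $t$ groups is crossed by at least $(d+1)(t-1)$ edges. This is the condition $(l+1)\lambda\ge d+1$. □
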